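# Cooperation risk and network geometry: approximate Nash equilibria as ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakamura, Contesini and Martinez proposed to obtain Nash equilibria as ground states by adding self-consistent one-body risk terms to a Hamiltonian. We determine when this is possible for two-strategy games of $N$ players with bounded reciprocal couplings on a network, in which every opponent also exerts an arbitrary influence of size at most $\delta$. For $\delta=1/N$, the worst-case self-consistency error vanishes as $N\to\infty$ if and only if the networks contain no expander of linear size. On $d$-dimensional lattice boxes with $1/N\le\delta\le N^{-1/2}$, the error is $(\delta^2N)^{1/(d+2)}$ up to a logarithmic factor. The upper bounds give pure approximate equilibria in games that are neither nearly potential nor weakly interacting. Some restriction on the network is necessary: on certain bounded-degree networks, $\delta=1/N$ can destroy every pure $\varepsilon$-equilibrium, for an absolute $\varepsilon>0$.

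## I. Introduction

Two classical mechanisms produce a Nash equilibrium (NE) in pure strategies. The first is reciprocity. A potential game has a Hamiltonian, and its ground states are equilibria however strong the interactions are [1,2]. The second is size. If each opponent changes a player's incentive by at most $\delta=o(1/\sqrt{N\ln N})$, pure approximate equilibria exist however asymmetric the interactions are [3,4].

Social dilemmas often mix the two situations. Players interact strongly and reciprocally with a few neighbors, and weakly but asymmetrically with everybody through a public pool. For the Public Goods game, Nakamura, Contesini and Martinez [5] suggested keeping a Hamiltonian and correcting it with one-body terms, the cooperation risks, which are evaluated in the very state being described. This raises a general question. When does such a self-consistent correction make the ground state an equilibrium?

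The existence results we know do not answer it. Local and global interactions have been combined when social influence is moderate [6], and when the whole game has a potential [7]. Near-potential methods [8,9] lose the total asymmetry felt by a player, of order $\delta N$ in the worst case. That loss does not vanish at the Public Goods scale $\delta=1/N$. The theory of large games [3,4] requires all interactions to be weak.

Here we show that, for two-strategy games with bounded reciprocal couplings, the answer is decided by the geometry of the network. Section II defines the problem. Section III characterizes the networks on which the correction always works for $\delta=1/N$, and treats finite rationality for two-body games. Section IV finds the optimal error exponent on lattices, where the admissible asymmetry rises from $o(1/N)$ to $o(1/\sqrt{N\ln N})$. Section V shows that on general bounded-degree networks the loss $\delta N$ is unavoidable, even if any pure approximate equilibrium is accepted.

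## II. Cooperation risk

The $N\ge2$ players are the vertices of a graph $G=(V,E)$. Player $k$ cooperates if $n_k=1$ and defects if $n_k=0$. We write $|\cdot|$ for the $\ell^1$ norm of a vector or the size of a set, and $e(S,S')$ for the number of edges between disjoint sets.

The *cooperation risk* $R_k(n)$ is the payoff that $k$ loses by cooperating instead of defecting, with the other strategies held fixed. A *$(G,\delta)$-game* is one in which

$$
R_k(n)=a_k+\sum_{l:\,kl\in E}J_{kl}n_l+r_k(n),\qquad |r_k(n)-r_k(n')|\le\delta|n-n'|. \tag{1}
$$

Here $a_k\in\mathbb R$, $J_{kl}=J_{lk}\in[-1,1]$, and $r_k$ does not depend on $n_k$. No symmetry or monotonicity of $r$ is assumed. The game is *two-body* if every $r_k$ is affine.

For example, the Public Goods game of Ref. [5], with cost $c$, benefit $b$ and individual punishment factors $\gamma_k\in[0,1]$, has

$$
r_k(n)=c-\frac bN-\frac{\gamma_kb}{N}\sum_{l\ne k}n_l,\qquad \delta=\frac bN .
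$$

It has no exact potential once the $\gamma_k$ differ. The couplings $J_{kl}$ add peer effects of either sign.

For a vector $\mu$ of one-body risks, let

$$
H_\mu(n)=H_0(n)+\sum_k\mu_kn_k,\qquad H_0(n)=\sum_ka_kn_k+\sum_{kl\in E}J_{kl}n_kn_l .
$$

This is the form used in Ref. [5], except that we read the couplings from the incentives rather than from the total payoff.

A configuration $n$ is *$\varepsilon$-consistent* if it is a ground state of some $H_\mu$ with

$$
|\mu_k-r_k(n)|\le\varepsilon\quad\text{for all }k .
$$

Such a configuration is a pure $\varepsilon$-NE, meaning that no player gains more than $\varepsilon$ by switching. Indeed, a player's gain differs by at most $\varepsilon$ from the decrease of $H_\mu$, which is nonpositive.

Let $\varepsilon^*(G,\delta)$ be the infimum of the $\varepsilon$ for which every $(G,\delta)$-game has an $\varepsilon$-consistent configuration. Freezing $\mu=r(0)$ gives the near-potential bound

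$$
\varepsilon^*(G,\delta)\le\delta N. \tag{2}
$$

We will use McDiarmid's inequality [10]. If a function $f$ of independent variables changes by at most $c_i$ when the $i$-th variable changes, then

$$
\Pr(|f-\mathbb Ef|>t)\le2\exp\Big(-2t^2\Big/\sum_ic_i^2\Big). \tag{3}
$$

## III. Cooperation risk on general networks

The expansion of a nonempty set $U\subseteq V$ is

$$
\phi(U)=\min_{S\subset U,\ 0<|S|\le|U|/2}\frac{e(S,U\setminus S)}{|S|},
$$

with $\phi=\infty$ for a single vertex. Define

$$
\kappa=\max_U\min\Big\{\frac{|U|}N,\ \phi(U)\Big\},\qquad \eta=\kappa\log_2\frac2\kappa .
$$

Thus $1/N\le\kappa\le1$. A sequence of networks *contains no expander of linear size* if $\kappa\to0$. For instance, planar networks of bounded degree have $\phi(U)=O(|U|^{-1/2})$ by the separator theorem [11], so $\kappa=O(N^{-1/3})$.

**Theorem 1.** *(a) Every network satisfies*

$$
\kappa/4\le\varepsilon^*(G,1/N)\le4\sqrt\eta .
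$$

*Hence $\varepsilon^*(G,1/N)\to0$ along a sequence of networks if and only if $\kappa\to0$.*

*(b) Consider a two-body $(G,1/N)$-game. Let $\beta>0$ and $\eta^{1/3}\le\theta\le1$. There is a $\mu$ such that the Boltzmann distribution $P\propto e^{-\beta H_\mu}$ satisfies*

$$
P\Big(\max_k|\mu_k-r_k(n)|>4\theta\Big)\le2Ne^{-\beta\theta^3N}.
$$

Part (b) describes players of finite rationality $\beta$. Outside the exceptional event, each player's log-odds of cooperating, given the other strategies, are within $4\beta\theta$ of the logit value $-\beta R_k(n)$. Both parts concern the risk realized in a configuration. Matching only its average would not suffice, because the average may be taken over coexisting phases. Rescaling the payoffs extends the upper bounds to any $\delta=O(1/N)$.

The proof cuts the network into blocks, lets the blocks randomize independently, and then protects the outcome with a small field.

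We start with the standard recursion along sparse cuts (see, e.g., Ref. [12]). A piece $U$ with $|U|>\kappa N$ has $\phi(U)\le\kappa$. Split it along a cut attaining $\phi(U)$, and charge $\kappa$ to every vertex on the smaller side. These charges pay for the cut edges. A vertex is charged at most $\log_2(2/\kappa)$ times, since its piece at least halves each time. We obtain a partition into *blocks* $B$ such that

$$
|B|\le\kappa N,\qquad\text{at most }\eta N\text{ edges join different blocks}. \tag{4}
$$

Let $H_B$ collect the terms of $H_0$ that lie inside $B$. Then $H_0-\sum_BH_B$ differs by at most $\eta N$ between any two configurations.

**Lemma 1.** *For each block, let $X_B$ be a nonempty compact set of probability laws on $\{0,1\}^B$, and let $\Gamma_B:X_B\to\mathbb R$ be continuous. For $\nu\in X=\prod_BX_B$, let $\Gamma(\nu)=\sum_B\Gamma_B(\nu_B)$, and let $m(\nu)\in[0,1]^V$ be the vector of means. Suppose each $r_k$ is defined and $1/N$-Lipschitz on these vectors. Then there are $\nu^*\in X$, with means $m^*$, and $h\in\mathbb R^V$ such that $\|h-r(m^*)\|_\infty\le\sqrt\eta$ and*

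$$
\Gamma(\nu^*)+h\cdot m^*\le\Gamma(\nu)+h\cdot m(\nu)+\eta N\qquad\text{for all }\nu\in X .
$$

*Proof.* First let every $X_B$ be finite. Given distributions $p_B$ on $X_B$, draw the $\nu_B$ independently and put $\bar h(p)=\mathbb E\,r(m(\nu))$. Map $p$ to the set of $p'$ such that each $p'_B$ is supported on minimizers of

$$
\Gamma_B(\nu_B)+\sum_{k\in B}\bar h_k(p)\,m_k(\nu_B).
$$

This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. Every possible draw from it minimizes $\Gamma+\bar h\cdot m$ on $X$.

Changing one block changes $r_k$ by at most $|B|/N$, and $\sum_B(|B|/N)^2\le\kappa$. By Eq. (3),

$$
\Pr\big(|r_k-\bar h_k|>\sqrt\eta\big)\le2e^{-2\eta/\kappa}\le\kappa^2/2\le\eta .
$$

Some draw $\nu^*$ therefore has at most $\eta N$ indices with such a deviation. Set $h_k=r_k(m^*)$ at those indices and $h_k=\bar h_k$ elsewhere. Each $r_k$ varies by at most $1$, so $|h-\bar h|\le\eta N$. This proves the finite case.

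For compact $X_B$, apply the finite case to increasingly fine finite nets and take a convergent subsequence of $(\nu^*,h)$. ∎

*Proof of Theorem 1(a), upper bound.* Let $X_B$ consist of the point masses, and let $\Gamma_B=H_B$. Lemma 1 and Eq. (4) give a configuration $x$ and a field $h$ with

$$
\|h-r(x)\|_\infty\le\sqrt\eta,\qquad H_h(x)\le\min H_h+2\eta N .
$$

As in Ekeland's principle [13], we now penalize the distance from $x$. On the cube this penalty is itself a one-body term. Put $\mu_k=h_k+\sqrt\eta\,(1-2x_k)$, and let $n$ be a ground state of $H_\mu$. Then

$$
0\ge H_\mu(n)-H_\mu(x)=H_h(n)-H_h(x)+\sqrt\eta\,|n-x| .
$$

Hence $|n-x|\le2\sqrt\eta\,N$, so $\|r(n)-r(x)\|_\infty\le2\sqrt\eta$. It follows that $\|\mu-r(n)\|_\infty\le4\sqrt\eta$.

*Lower bound.* Let $U$ attain $\kappa$. If $|U|=1$, then $\kappa=1/N$. Take $H_0=0$ and give two players the risks $r_1=(n_2-\frac12)/N$ and $r_2=(\frac12-n_1)/N$. One of them always gains $1/(2N)$ by switching.

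If $|U|\ge2$, take $H_0=\frac12\sum(n_k-n_l)^2$, summed over the edges inside $U$. Let $r_k=0$ outside $U$, and

$$
r_k(n)=\frac\kappa2\Big(\frac1{|U|-1}\sum_{l\in U\setminus\{k\}}n_l-\frac12\Big),\qquad k\in U .
$$

This is a $(G,1/N)$-game because $2(|U|-1)\ge|U|\ge\kappa N$.

Suppose $n$ is $\varepsilon$-consistent with $\varepsilon<\kappa/4$. Then every $|\mu_k|<\kappa/2$. If $n$ is not constant on $U$, flip its minority set $S\subset U$. This lowers $H_0$ by at least $\kappa|S|/2$ and raises the field term by less, which is impossible. If $n=1$ throughout $U$, then $\mu_k>0$ there, and flipping all of $U$ lowers the energy. The case $n=0$ on $U$ is symmetric. So no such $n$ exists. ∎

*Proof of Theorem 1(b).* Extend $r$ affinely to $[0,1]^V$. For a law $\nu$ on configurations, let $\operatorname{Ent}(\nu)$ be its entropy and let

$$
\mathcal F_h(\nu)=\langle H_h\rangle_\nu-\operatorname{Ent}(\nu)/\beta .
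$$

Apply Lemma 1 with $X_B$ the set of all laws on $\{0,1\}^B$, and

$$
\Gamma_B(\nu_B)=\langle H_B\rangle_{\nu_B}-\operatorname{Ent}(\nu_B)/\beta+\theta\sum_{k\in B}m_k(1-m_k).
$$

Identify $\nu^*$ with the product of its block laws. Entropy is subadditive over blocks, with equality for $\nu^*$. Together with Eq. (4), this shows that every law $\nu$ on $\{0,1\}^V$, with means $m$, satisfies

$$
\mathcal F_h(\nu)+\theta\sum_km_k(1-m_k)\ge\mathcal F_h(\nu^*)+\theta\sum_km_k^*(1-m_k^*)-2\eta N .
$$

Set $\mu_k=h_k+\theta(1-2m_k^*)$ and expand the quadratic around $m^*$. Since $P$ minimizes $\mathcal F_\mu$, we obtain

$$
\theta\|m-m^*\|_2^2\le\mathcal F_\mu(\nu)-\mathcal F_\mu(P)+2\eta N. \tag{5}
$$

Take $\nu=P(\,\cdot\mid Q)$ for an event with $P(Q)\ge e^{-\beta\theta^3N}$. Then

$$
\mathcal F_\mu(\nu)-\mathcal F_\mu(P)=-\beta^{-1}\ln P(Q)\le\theta^3N .
$$

Equation (5) and Cauchy–Schwarz give $|m-m^*|\le\sqrt3\,\theta N$. As $r_k$ is affine, its conditional mean lies within $\sqrt3\,\theta$ of $r_k(m^*)$.

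Consequently, each of the $2N$ events $\{\pm(r_k(n)-r_k(m^*))>2\theta\}$ has probability less than $e^{-\beta\theta^3N}$. Outside their union,

$$
|\mu_k-r_k(n)|\le\theta+\sqrt\eta+2\theta\le4\theta .\qquad∎
$$

## IV. Cooperation risk on lattices

Lattices tolerate far more asymmetry than $1/N$. Let $G_L$ be the nearest-neighbor graph on $V=\{1,\dots,L\}^d$, so that $N=L^d$. In this section $c$ and $C$ denote positive constants that depend only on $d$.

**Theorem 2.** *For every $d\ge1$, every $\delta>0$ and every integer $2\le\ell\le L$,*

$$
\varepsilon^*(G_L,\delta)\le C\Big(\frac{\ln\ell}{\ell}+\delta\sqrt{N\ell^d\ln N}\Big). \tag{6}
$$

*In particular, $\varepsilon^*\to0$ if $N\to\infty$ and $\delta^2N\ln N\to0$. If $1/N\le\delta\le N^{-1/2}$ and $N$ is large enough in terms of $d$, then*

$$
c\,(\delta^2N)^{1/(d+2)}\le\varepsilon^*(G_L,\delta)\le C\,(\delta^2N)^{1/(d+2)}\ln N. \tag{7}
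$$

The condition $\delta^2N\ln N\to0$ is the one Azrieli and Shmaya [4] obtained for $J=0$. It thus survives the addition of arbitrary bounded reciprocal couplings between lattice neighbors, including frustrated ones.

The obstacle is that a small change of field can change a ground state everywhere. The next lemma removes this sensitivity. Its device of successively larger thresholds comes from the distributed algorithm of Balliu et al. [14]. Distances below are in the maximum norm, and *cells* are the cubes of a fixed tiling of $\mathbb Z^d$ with side $\ell$.

**Lemma 2.** *Given $H_0$ on $G_L$ and $\ell\ge2$, there are $0<\theta\le C(\ln\ell)/\ell$ and a measurable map $\Phi:\mathbb R^V\to\{0,1\}^V$ with two properties.*

1. *The configuration $n=\Phi(h)$ is a ground state for the field $\mu_k=h_k+\theta(1-2n_k)$.*
2. *The value $\Phi_k(h)$ depends only on the entries of $h$ within distance $C\ell$ of $k$.*

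*Proof.* Let $g_n(D)$ be the decrease of $H_h$ when the sites of $D$ are flipped in $n$. The first property says that $g_n(D)\le\theta|D|$ for all $D$. Since $|J_{kl}|\le1$, every partition of $D$ into parts $D^i$ satisfies

$$
g_n(D)\le\sum_ig_n(D^i)+\sum_{i<j}e(D^i,D^j). \tag{8}
$$

Put

$$
K=4^d,\qquad s=\Big\lfloor\frac{\ell}{K(3+2d\ln3\ell)}\Big\rfloor .
$$

If $s=0$, then $\ell$ is bounded in terms of $d$. In that case take $\theta=2d$, and let $\Phi_k(h)=1$ exactly when $a_k+h_k<0$. Assume from now on that $s\ge1$.

Call a site *$\lambda$-good* in $n$ if $g_n(D)\le\lambda|D|$ for every $D\subseteq V$ within distance $s$ of it. Otherwise call it *$\lambda$-bad*. If all sites of a set $D$ are $\lambda$-good, then

$$
g_n(D)\le(\lambda+d/s)|D|. \tag{9}
$$

To see this, partition $D$ by a uniformly shifted grid of side $s$. The set spans at most $d|D|$ edges, and each is cut with probability $1/s$. Averaging Eq. (8) gives Eq. (9).

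Next consider an update in a window $W\subseteq V$. Let $\lambda'=\lambda+2d/s$. Choose $D\subseteq W$ maximizing $g_n(D)-\lambda'|D|$, with ties broken in a fixed order, and flip it to obtain $n'$. For every $D'\subseteq W$,

$$
g_{n'}(D')=g_n(D\triangle D')-g_n(D)\le\lambda'|D'|. \tag{10}
$$

The flipped set stays close to the $\lambda$-bad sites of $n$. For $i\ge1$, let $D_i$ be the part of $D$ at distance at least $i$ from all of them. Maximality of $D$ and Eqs. (8) and (9) give

$$
\lambda'|D_i|\le g_n(D)-g_n(D\setminus D_i)\le(\lambda+d/s)|D_i|+2d\,\big(|D_i|-|D_{i+1}|\big).
$$

Thus $|D_{i+1}|\le(1-\frac1{2s})|D_i|$. Every flipped site therefore lies within distance $1+2s\ln|W|$ of a $\lambda$-bad site.

Now color the cells with $K$ colors, according to their coordinates modulo $4$. The window of a cell consists of the sites of $V$ within distance $\ell$ of it. Windows of the same color are disjoint and nonadjacent, so their updates do not interfere.

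Start from $n=0$ and put $\lambda_t=2dt/s$. In round $t=1,\dots,K$, update all windows of color $t$, with $\lambda=\lambda_{t-1}$ and $\lambda'=\lambda_t$. Let $Z_t$ be the set of $\lambda_t$-bad sites after $t$ rounds. Put $\rho=s(3+2d\ln3\ell)$, so that $s\le\rho$ and $K\rho\le\ell$. Two facts follow.

- Every site of $Z_t$ is within distance $\rho$ of $Z_{t-1}$. Indeed, a good site can become bad only if a flip occurs within distance $s+1$ of it, and $|W|\le(3\ell)^d$.
- By Eq. (10), no site of $Z_t$ is within distance $\ell-s$ of a cell of color $t$.

Suppose a site of $Z_K$ lies in a cell of color $t$. By the first fact, $Z_t$ has a site within distance $(K-t)\rho\le\ell-s$ of that cell. This contradicts the second fact, so $Z_K$ is empty.

Let $\Phi(h)$ be the final configuration. Equation (9) gives the first property, with $\theta=(2K+1)d/s$. Each round uses only information within distance $3\ell$, which gives the second. The map is measurable because it is defined by finitely many comparisons of affine functions of $h$. ∎

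*Proof of Theorem 2, upper bounds.* Let $\xi$ be uniform on $[-\theta,\theta]^V$. The map

$$
h\longmapsto\mathbb E\,r\big(\Phi(h+\xi)\big)
$$

is bounded. It is also continuous, being the convolution of a bounded function with an integrable density. Brouwer's theorem gives a fixed point $h$.

Group the coordinates of $\xi$ by cells. There are at most $CN/\ell^d$ independent groups. By Lemma 2, changing one group changes at most $C\ell^d$ strategies, and so changes each $r_k$ by at most $C\delta\ell^d$. Equation (3) and a union bound over $k$ yield an outcome $n=\Phi(h+\xi)$ with

$$
\|r(n)-h\|_\infty\le C\delta\sqrt{N\ell^d\ln N}.
$$

This $n$ is a ground state for a field within $2\theta$ of $h$, which proves Eq. (6).

Letting $\ell\to\infty$ slowly gives the convergence statement. Write $\Lambda=(\delta^2N)^{1/(d+2)}$. The choice $\ell=\max\{2,\lceil1/\Lambda\rceil\}$ gives the upper bound in Eq. (7).

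*Lower bound.* We make rigid cubes play the Gale–Berlekamp game of Ref. [4]. Lemma 4.1 there states that, for all large $q$, there is a $q\times q$ sign matrix $A$ with the following property: for every sign vector $\tau$, more than $q/3$ entries of $A\tau$ exceed $\sqrt q/20$ in absolute value. In particular,

$$
|A\tau|\ge q^{3/2}/60. \tag{11}
$$

Let $\ell=\lceil1/\Lambda\rceil\le2N^{1/(d+2)}$. Choose $2q$ disjoint cubes of side $\ell$ with $q\ge cN/\ell^d$, and divide them into two equal families. Note that $q\to\infty$ with $N$. Let $H_0=\frac12\sum(n_k-n_l)^2$, summed over the edges inside cubes.

Each cube has expansion at least $1/\ell$. Indeed, join every ordered pair of its sites by the path that adjusts the coordinates in order. Each edge carries at most $\ell^{d+1}/2$ paths. If $S$ is at most half of the cube, at least $|S|\ell^d/2$ paths leave $S$.

Let $\sigma_i$ and $\tau_j$ be the averages of $2n_k-1$ over the cubes of the first and second family. Put $\omega=\delta\ell^d/2$, and let $[\,\cdot\,]$ denote truncation to $[-\frac1{4\ell},\frac1{4\ell}]$. Define

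$$
r_k=\begin{cases}-[\omega(A\tau)_i]&\text{in cube }i\text{ of the first family},\\ [\omega(A^{\mathsf T}\sigma)_j]&\text{in cube }j\text{ of the second family},\\ 0&\text{elsewhere}.\end{cases}
$$

This is a $(G_L,\delta)$-game.

Suppose $n$ is $\varepsilon$-consistent with $\varepsilon<1/(4\ell)$. Then every $|\mu_k|<1/(2\ell)$. As in Theorem 1, $n$ is constant on each cube, so $\sigma$ and $\tau$ are sign vectors. Flipping a whole cube cannot lower the energy, and $\varepsilon$ is below the truncation level. Therefore

$$
\omega\sigma_i(A\tau)_i\ge-\varepsilon,\qquad \omega\tau_j(A^{\mathsf T}\sigma)_j\le\varepsilon .
$$

A number $x\ge-\varepsilon$ satisfies $x\ge|x|-2\varepsilon$. Summing gives

$$
\omega|A\tau|-2q\varepsilon\le\omega\,\sigma^{\mathsf T}A\tau\le q\varepsilon .
$$

By Eq. (11), $\varepsilon\ge\omega\sqrt q/180\ge c\,\delta\sqrt{N\ell^d}\ge c\Lambda$. Since also $1/(4\ell)\ge\Lambda/8$, the lower bound follows. ∎

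## V. Asymmetric games without pure equilibrium

The lower bounds so far concern ground states. One might expect a pure approximate NE always to survive as a metastable state. This is false, and Eq. (2) is optimal up to a constant even for such states.

**Theorem 3.** *There are arbitrarily large networks $G$, with degrees bounded by an absolute constant, that have the following property. For every $0<\delta\le1/N$, some two-body $(G,\delta)$-game has no pure $\varepsilon$-NE with $\varepsilon=10^{-5}\delta N$. All its network couplings favor coordination, that is, $J_{kl}\le0$.*

The construction amplifies the indivisibility of one player. Her choice fixes a sign, and the equilibrium conditions carry that sign through layers of growing size. In the last layer the weak interactions detect it and contradict it.

*Proof.* We use spins $\sigma_k=2n_k-1$ and payoffs $n_kf_k$, where the *field* $f_k$ is affine in the other spins. A configuration is an $\varepsilon$-NE exactly when $\sigma_kf_k\ge-\varepsilon$ for all $k$. We first exclude $\varepsilon=1/128$ and then rescale.

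*The network.* Fix $T\ge4$ and take layers $V_0,\dots,V_T$ with $|V_j|=4^j$. Let $y_j$ be the mean spin of $V_j$.

For every $q$, the Margulis–Gabber–Galil multigraph on $q^2$ vertices is $8$-regular, and its second eigenvalue is at most $5\sqrt2$ [15, Theorem 8.2]. A fixed power of its lazy random walk gives a symmetric stochastic matrix $M_j$ on $V_j$. This matrix has a bounded number of nonzero entries in each row, and

$$
\|M_jv\|_2\le2^{-12}\|v\|_2\qquad\text{whenever }\textstyle\sum_kv_k=0 .
$$

For $j=0$ take $M_0=(1)$.

For $j<T$, divide $V_{j+1}$ into four copies of $V_j$. Couple $k\in V_j$ to each copy of $l\in V_j$ with strength $M_j(k,l)/4$. This means that each of the two players has that multiple of the other's spin added to her field. These couplings define the edges of $G$, and the degrees are bounded.

*The remaining terms.*

- The single player in $V_0$ has no further term. Her field is exactly $y_1$.
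- In each $V_j$ with $1\le j<T$, half of the players receive the constant $+3/16$ and half receive $-3/16$.
- There are $4^T$ further players, the inspectors, who are isolated in $G$. Half have field $y_{T-1}+3/4$ and half have field $y_{T-1}-3/4$. Let $z$ be their mean spin.
- Each $k\in V_T$ receives $64\,(y_T-4^{-T}\sigma_k-2z)$. This does not depend on $\sigma_k$.

*Equilibrium conditions.* Suppose $\sigma$ is a $1/128$-NE. For $1\le j<T$, put

$$
F_j=y_{j+1}+y_{j-1}/4 .
$$

On $V_j$, the field due to the couplings differs from $F_j$ by at most $2^{-11}$ in root mean square. It is therefore within $1/128$ of $F_j$, except on a fraction at most $1/256$ of the layer. A player whose field exceeds $1/128$ in absolute value must follow its sign. Hence

$$
F_j>13/64\ \Longrightarrow\ y_j\ge1-1/128, \tag{12a}
$$

$$
F_j>-11/64\ \Longrightarrow\ y_j\ge-1/128, \tag{12b}
$$

$$
F_j<-13/64\ \Longrightarrow\ y_j\le-1+1/128. \tag{12c}
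$$

The mirror images of these implications also hold, and the rules for the inspectors and for $V_T$ are symmetric under reversal of signs. We may thus assume that $y_0=1$.

*Propagation of the sign.* Say that a pair $(u,v)$ has

- type I if $u\ge7/8$ and $v\ge-1/2$;
- type II if $u\ge-1/2$ and $-1/2\le v\le-1/64$.

We claim that every pair $(y_{j-1},y_j)$ with $1\le j\le T$ has one of these types. The equilibrium condition in $V_0$ gives $y_1\ge-1/128$, so the first pair has type I.

For the induction step, let $(u,v,w)=(y_{j-1},y_j,y_{j+1})$, so that $w=F_j-u/4$. Since $v\ge-1/2$, Eq. (12c) gives

$$
w\ge-13/64-1/4>-1/2 .
$$

There are three cases.

- If $v\ge7/8$, then $(v,w)$ has type I.
- If $v<7/8$ and $(u,v)$ has type I, Eq. (12a) gives $w\le13/64-14/64=-1/64$. So $(v,w)$ has type II.
- If $(u,v)$ has type II, Eq. (12b) gives $w\le-11/64+8/64<-1/64$. So $(v,w)$ has type II.

This proves the claim.

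*The last layer.* Let $(u,v)=(y_{T-1},y_T)$. In type I all inspectors cooperate, so $z=1$. In type II the inspectors with field $u+3/4$ cooperate, so $z\ge0$. In both cases $v-2z\le-1/64$.

The couplings contribute at most $1/4$ to a field in $V_T$. Every such field is therefore at most

$$
\tfrac14-1+64\cdot4^{-T}\le-\tfrac12 .
$$

All players of $V_T$ must defect, so $v=-1$. This contradicts $v\ge-1/2$, and no pure $1/128$-NE exists.

*Normalization.* The risk is $R_k=-f_k$, so the network couplings give $J_{kl}\in[-\frac12,0]$. One flip changes the remaining terms of any field by at most $256\cdot4^{-T}$. This is less than $600/N$, because $N<\frac73\,4^T$.

Multiplying all payoffs by $\delta N/600$ produces a $(G,\delta)$-game. In each of its configurations some player gains more than $\delta N/76800>10^{-5}\delta N$ by switching. ∎

## VI. Conclusion

For the two-strategy games of Eq. (1), the reach of self-consistent cooperation risks is a property of the network. At the Public Goods scale $\delta=1/N$, their worst-case error vanishes exactly when there is no expander of linear size. On those networks, two-body games also have approximately self-consistent Boltzmann states at every fixed rationality. On lattices, the error balances the surface cost of a domain against the fluctuations of independent domains, which yields the exponent $1/(d+2)$. On general bounded-degree networks, reciprocity and size cannot always be combined, although each guarantees pure approximate equilibria on its own.

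These are existence results, and we make no claim that a learning process reaches the states constructed. Theorem 3 also uses particular networks. We do not know whether pure approximate equilibria can fail on every sequence of networks that contains expanders of linear size.
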